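# Slowest Convergence of Receding Horizon Control on a Fixed Ergodic Markov Decision Process: Average Reward Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how slowly receding horizon control can converge on one fixed Markov decision process (MDP) with countable state space, $m\ge2$ actions, bounded rewards, and ergodicity coefficient at most $\alpha<1$. The known bound on the loss of average reward at horizon $H$ is $O(\alpha^H)$. We first show that on a fixed MDP the loss is always $o(\alpha^H)$. We then determine exactly the positive nonincreasing sequences $w$ for which some MDP has loss at least a constant times $w_H\alpha^H$ at every horizon. The answer changes at $\alpha m=1$. Above this threshold the condition is $\sum_H w_H^r<\infty$, where $r=\ln m/\ln(1/\alpha)$. The same lower bounds hold for every deterministic stationary controller that sees rewards only $H$ steps ahead, and for the rollout of an optimal base policy. We finally construct a randomized controller with the same lookahead whose losses, divided by $\alpha^H$, are summable for all $\alpha$ and $m$. This is best possible, and no deterministic lookahead controller achieves it when $\alpha m\ge1$.

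**Keywords:** Markov decision process, receding horizon control, average reward, rollout, ergodicity, lower bound, randomization

## 1 Introduction

We consider the performance of receding horizon control when the MDP is held fixed and the horizon grows. The setting is that of Chang and Marcus [5]: countably many states, $m$ actions, bounded rewards, and transition distributions within total variation distance $\alpha<1$ of each other.

Hernández-Lerma and Lasserre [10] proved that the receding $H$-horizon control loses $O(\alpha^H)$ in average reward. Chang and Marcus extended this bound to approximate finite-horizon values. They obtained the same error term for the rollout method of Bertsekas and Castañon [2] and for parallel rollout. The order $\alpha^H$ is sharp if the MDP may depend on $H$. Tightness examples for related bounds, such as those of Lesner and Scherrer [11] and Hansson and Wahlberg [8], are likewise built for a prescribed size of the error. In the other direction, Farahmand [7] and Wang, Blanchet, and Glynn [14] obtain faster rates for greedy policies under regularity assumptions on the gaps between actions. These results do not tell us how slow convergence can be for one system without such assumptions. Learning theory makes the same distinction between minimax and individual rates [1, 4].

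We answer this question for monotone rates. Call a positive nonincreasing sequence $w=(w_H)_{H\ge1}$ *admissible* if

$$
\begin{cases}
\ \sum_H w_H<\infty & \text{when } \alpha m<1,\\[2pt]
\ \sum_H w_H/\ln(H+1)<\infty & \text{when } \alpha m=1,\\[2pt]
\ \sum_H w_H^{\,r}<\infty,\quad r=\ln m/\ln(1/\alpha), & \text{when } \alpha m>1.
\end{cases}\tag{1}
$$

For a positive nonincreasing $w$, we prove that some MDP makes receding horizon control lose at least $c\,w_H\alpha^H$ at every horizon, with $c>0$, if and only if $w$ is admissible. Thus the number of actions, which is absent from the bounds in [5, 10], governs the rate. For example, take $\alpha=1/2$ and $m=4$. A loss of order $2^{-H}/(\sqrt H\ln(H+1))$ can persist at all horizons, and a loss of order $2^{-H}/\sqrt H$ cannot.

Necessity holds for arbitrary tie-breaking. It extends to approximate receding horizon control with value error $O(\alpha^H)$, and to the loss of (parallel) rollout relative to its best base policy. Sufficiency holds against *every* deterministic stationary controller that sees rewards only $H$ steps ahead, even one that knows the whole transition law. In this sense receding horizon control is optimal among deterministic controllers.

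We then show that randomization does strictly better when $\alpha m\ge1$. We give a controller whose losses $L_H$, for rewards in $[0,1]$, satisfy

$$\sum_{H\ge1}\alpha^{-H}L_H\le \frac{64\ln m}{(1-\alpha)^4}.$$

Neither summability nor, for fixed $\alpha$, the order $\ln m$ can be improved. Randomizing on the Q-values of the current state alone, as Boltzmann selection does, can guarantee summability only if $\alpha(1+\frac12+\dots+\frac1m)<1$, and this threshold is exact.

Several ingredients come from elsewhere. The main estimate is a version of Kraft's inequality [6]. The randomized controller combines action elimination, which goes back to MacQueen [13], with a maximum causal entropy recursion [15]. Its analysis uses a logarithmic potential in the manner of [12]. The contrast between $m$ and the $m$th harmonic number is familiar from metrical task systems [3].

Section 2 sets up the model and Section 3 proves the upper bounds. Section 4 constructs the matching examples, Section 5 treats randomized control, and Section 6 discusses the scope of the results.

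## 2 Markov Decision Process

Fix $\alpha\in(0,1)$ and $A=\{1,\dots,m\}$ with $m\ge2$, and put $\tau=1/(1-\alpha)$. Let $\mathcal M$ be the class of MDPs with a countable state set $X$, action set $A$, rewards $R:X\times A\to[0,1]$, and a transition law $p$ satisfying the following condition.

**Assumption 2.1** *For all state-action pairs $k$ and $k'$, $\ \sum_{y}|p(y|k)-p(y|k')|\le2\alpha$.*

Every MDP below belongs to $\mathcal M$. All policies are stationary. We write $\pi(x)$ for deterministic policies and $\sigma(a|x)$ for possibly randomized ones. Each policy has a unique stationary distribution $\mu^\sigma$ and an average reward $J^\sigma$ independent of the initial state. The optimal average reward is $J^*$.

For a bounded function $V$, let $\operatorname{sp}(V)=\sup V-\inf V$ and $P_{x,a}V=\sum_yp(y|x,a)V(y)$. Define

$$T(V)(x)=\max_a\{R(x,a)+P_{x,a}V\},\qquad \Delta_V(x,a)=T(V)(x)-R(x,a)-P_{x,a}V\ge0 .$$

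Let $V_n^*=T^n(0)$ and $Q_n(x,a)=R(x,a)+P_{x,a}V^*_{n-1}$. Let $V_n^\pi$ be the expected total reward of $\pi$ over $n$ steps.

We use the following standard consequences of Assumption 2.1 (see Chapter 3 of [9]). We have $|P_{x,a}V-P_{y,b}V|\le\alpha\operatorname{sp}(V)$, the operator $T$ contracts the span by the factor $\alpha$, and there is a bounded $h^*$ with $T(h^*)=h^*+J^*$. It follows that $\operatorname{sp}(h^*)\le1+\alpha\operatorname{sp}(h^*)$ and

$$\operatorname{sp}(V_n^*-h^*)\le\tau\alpha^n,\qquad |\Delta_V(x,a)-\Delta_h(x,a)|\le\alpha\operatorname{sp}(V-h)\tag{2}$$

for bounded $V$ and $h$. Similarly, the bias $h^\pi=\lim_n(V_n^\pi-nJ^\pi)$ solves Poisson's equation for $\pi$, and in the supremum norm

$$\|V_n^\pi-nJ^\pi\|\le\tau,\qquad \|V_n^\pi-nJ^\pi-h^\pi\|\le\tau\alpha^n.\tag{3}$$

To compare different policies we use an auxiliary process. Fix one row $\nu=p(\cdot|k_0)$ of the transition law. The function $q(y|k)=(p(y|k)-\nu(y))^+$ has total mass at most $\alpha$, so

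$$\hat p(y|k)=\frac{q(y|k)}{\alpha}+\Big(1-\frac1\alpha\sum_zq(z|k)\Big)p(y|k)$$

is a transition law. It vanishes wherever $p$ does, and $p\le\nu+\alpha\hat p$. Let $\hat E^\sigma$ denote expectation for the process $(x_t,a_t)_{t\ge1}$ with $x_1\sim\nu$, policy $\sigma$, and transition law $\hat p$.

**Lemma 2.1** *Let $h$ be bounded and let $g$ be a constant with $T(h)\ge h+g$. For every policy $\sigma$,*

$$g-J^\sigma\le\sum_{t\ge1}\alpha^{t-1}\hat E^\sigma\Delta_h(x_t,a_t).$$

**Proof:** As in Lemma 3.1 of [5], invariance of $\mu=\mu^\sigma$ gives

$$\sum_{x,a}\mu(x)\sigma(a|x)\Delta_h(x,a)=\sum_x\mu(x)[T(h)(x)-h(x)]-J^\sigma\ge g-J^\sigma .$$

It also gives $\mu\le\nu+\alpha\mu\hat P_\sigma$, where $\hat P_\sigma$ is the transition matrix of $\sigma$ under $\hat p$. After $n$ iterations of this inequality the remainder has mass $\alpha^n$. Hence $\mu\le\sum_{t\ge1}\alpha^{t-1}\nu\hat P_\sigma^{t-1}$, and we conclude using $\Delta_h\ge0$. ∎

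## 3 Receding Horizon Control

A deterministic policy $\pi$ is *greedy* for $V$ if $\Delta_V(x,\pi(x))=0$ for all $x$. The receding $H$-horizon control is greedy for $V^*_{H-1}$. The rollout policy $\pi_{ro,H}$ of a base policy $\pi$ is greedy for $V^\pi_{H-1}$. The parallel rollout policy of a finite set $\Lambda$ is greedy for $\max_{\pi\in\Lambda}V^\pi_{H-1}$.

### 3.1 Analysis across horizons

Fix $h$ and $g$ as in Lemma 2.1. Consider deterministic policies $\pi_1,\pi_2,\dots$ such that, for some $K>0$,

$$\Delta_h(x,\pi_H(x))\le K\alpha^H\quad\text{for all }x\text{ and }H.\tag{4}$$

Put

$$\ell_H=\alpha^{-H}(g-J^{\pi_H})^+,\qquad e_H(t)=\alpha^{-H}\hat E^{\pi_H}\Delta_h(x_t,a_t)\in[0,K].$$

Lemma 2.1 gives, for every integer $s\ge0$,

$$\ell_H\le\sum_{t\ge1}\alpha^{t-1}e_H(t)\le\sum_{t=1}^s\alpha^{t-1}e_H(t)+K\tau\alpha^s.\tag{5}$$

The next inequality links the horizons. It expresses that an action which causes a loss at one horizon cannot be used at much longer horizons to reach further losses.

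**Lemma 3.1** *Assume (4). Let $I$ be a set of horizons, and let $t_H$, $H\in I$, be positive integers, nondecreasing in $H$. Then*

$$\sum_{H\in I}m^{-t_H}e_H(t_H)\le K\tau .$$

**Proof:** We may take $I$ finite. Run the auxiliary process under the policy $U$ that chooses actions uniformly. Let $I'$ be the random set of $H\in I$ such that $a_s=\pi_H(x_s)$ for all $s\le t_H$. By a change of measure, the sum in question equals

$$\hat E^U\sum_{H\in I'}\alpha^{-H}\Delta_h(x_{t_H},a_{t_H}).$$

If $I'$ is nonempty, let $N=\max I'$. For $H\in I'$ we have $t_H\le t_N$, so $a_{t_H}=\pi_N(x_{t_H})$. By (4) at horizon $N$, the inner sum is at most $K\sum_{H\le N}\alpha^{N-H}\le K\tau$. ∎

**Theorem 3.1** *Assume (4). Then $\ell_H\to0$, and the following hold.*

*a) If $\alpha m<1$, then $\sum_H\ell_H\le K\tau m/(1-\alpha m)$.*

*b) If $\alpha m=1$, then $\sum_H\ell_H/\ln(H+1)<\infty$.*

*c) If $\alpha m>1$, and $0<w_H\le\ell_H$ is nonincreasing on a set $I$ of horizons, then*

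$$\sum_{H\in I}w_H^r\le C:=\frac{m(2K\tau)^r}{1-(\alpha m)^{-1}}.$$

*In particular, in case c) at most $C\delta^{-r}$ horizons have $\ell_H\ge\delta$, for each $\delta>0$.*

**Proof:** Lemma 3.1 with $t_H\equiv t$ gives $\sum_He_H(t)\le K\tau m^t$. Together with (5), this proves a). It also shows that $e_H(t)\to0$ for each $t$, so $\ell_H\to0$ in all cases.

For b), let $s_H=\lceil2\log_m(H+1)\rceil$. Apply the lemma with $t_H=\lceil\xi s_H\rceil$ and integrate over $\xi\in(0,1]$. This yields

$$\sum_H\frac1{s_H}\sum_{t=1}^{s_H}m^{-t}e_H(t)\le K\tau .$$

Since $\alpha^{s_H}\le(H+1)^{-2}$, (5) gives $\sum_H\ell_H/s_H\le(m+1)K\tau$.

For c), put $b=2K\tau$ and let $s_H$ be the least integer with $b\alpha^{s_H}\le w_H$. These integers are nondecreasing, and they are positive because $w_H\le K\tau$. From (5), and from $\alpha^{r-1}=(\alpha m)^{-1}$, we obtain

$$w_H\le\frac2\alpha\sum_{t=1}^{s_H}(\alpha m)^tm^{-t}e_H(t),\qquad w_H^{r-1}\le b^{r-1}(\alpha m)^{1-s_H}.$$

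Multiplying and setting $j=s_H-t$,

$$w_H^r\le2mb^{r-1}\sum_{j=0}^{s_H-1}(\alpha m)^{-j}\,m^{-(s_H-j)}e_H(s_H-j).$$

For each $j$, apply Lemma 3.1 on $\{H\in I:s_H>j\}$ with $t_H=s_H-j$, and then sum over $j$. The last assertion is the case $w_H\equiv\delta$. ∎

**Corollary 3.1** *For every MDP in $\mathcal M$ and any tie-breaking, the conclusions of Theorem 3.1 hold, for some $K$, in both of the following cases.*

*a) $g=J^*$, and $\pi_H$ is greedy for a bounded function within $O(\alpha^H)$ of $V^*_{H-1}$. For exact receding horizon control one may take $K=\tau$.*

*b) $g=\max_{\pi\in\Lambda}J^\pi$, and $\pi_H$ is the parallel rollout policy of a fixed finite set $\Lambda$. For a single base policy one may take $K=\tau$.*

*In either case, if $w$ is positive and nonincreasing and $g-J^{\pi_H}\ge c\,w_H\alpha^H$ for some $c>0$ and all $H$, then $w$ is admissible.*

**Proof:** In a), condition (4) follows from (2) with $h=h^*$.

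In b), let $h=\max\{h^\pi:\pi\in\Lambda,\ J^\pi=g\}$. For each policy in this maximum, $T(h)\ge T(h^\pi)\ge h^\pi+g$. Hence $T(h)\ge h+g$. By (3), for all large $n$ no policy with $J^\pi<g$ attains $\max_\Lambda V^\pi_n$ at any state. For these $n$,

$$\Big\|\max_{\pi\in\Lambda} V_n^\pi-ng-h\Big\|\le\tau\alpha^n .$$

Now (2) gives (4), after enlarging $K$ to cover finitely many horizons. For one base policy, use instead $\operatorname{sp}(V_n^\pi-h^\pi)\le\tau\alpha^n$, which is (2) for the MDP restricted to $\pi$. ∎

## 4 Examples of Slow Convergence

We now prove the converse for a much larger class of controllers. A *lookahead scheme* assigns a policy $\sigma_H$ to every MDP in $\mathcal M$ and every $H\ge1$, subject to one restriction. The distribution $\sigma_H(\cdot|x)$ may depend on the rewards only at states reachable from $x$ in at most $H-1$ transitions. It may depend arbitrarily on $x$, $H$, $\alpha$, and the transition law. The scheme is *deterministic* if all its policies are. Receding horizon control with ties broken by a fixed order is a deterministic lookahead scheme.

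### 4.1 The forest model

The states are the nodes of finitely or countably many infinite $m$-ary trees. The root of tree $i$ has weight $\eta_i>0$, where $\sum_i\eta_i=1$. Write $xa$ for the $a$th child of $x$ and $|x|$ for the depth of $x$. Action $a$ at $x$ leads to $xa$ with probability $\alpha$, and to root $i$ with probability $(1-\alpha)\eta_i$. Assumption 2.1 holds.

A *path* is an infinite branch starting at a root. A deterministic policy determines one path in each tree.

Initially all rewards are 1. We modify them in rounds $H=1,2,\dots$. To *cut* a nonroot node $u$ in round $H$ means to set the reward to 0 at all nodes of depth $|u|+H-1$ in the subtree rooted at $u$. We call these nodes *penalized*. The *current* MDP in round $H$ contains the cuts of earlier rounds. The *final* MDP contains all cuts.

Let $\sigma[v]$ be the product of the action probabilities from the root to $v$. For $v$ in tree $i$ we have $\mu^\sigma(v)=(1-\alpha)\eta_i\alpha^{|v|}\sigma[v]$. Therefore

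$$1-J^\sigma=(1-\alpha)\sum_i\eta_iC_i(\sigma),\qquad C_i(\sigma)=\sum_{v\text{ penalized in tree }i}\alpha^{|v|}\sigma[v].\tag{6}$$

If $u$ is cut in round $H$, its subtree contributes at least $\sigma[u]\alpha^{|u|+H-1}$ to $C_i(\sigma)$. If every tree has a path with no cut node, then $J^*=1$.

**Lemma 4.1** *Fix a deterministic lookahead scheme. Suppose that the path of $\pi_H$ in tree $i$, computed for the current MDP of round $H$, contains a node $u$ that is cut in some round $k\le H$. Then in the final MDP, $C_i(\pi_H)\ge\alpha^{|u|+H-1}$.*

**Proof:** This is clear if the final path of $\pi_H$ contains $u$. Otherwise the current and final paths separate at a strict ancestor $x$ of $u$. Then some node $v$, reachable from $x$ in at most $H-1$ transitions, was penalized by cutting a node $u'$ in a round $k'\ge H$.

Since $|v|=|u'|+k'-1\ge H$, the node $v$ cannot be reached in that time through a return to a root. So $v$ is in the subtree of $x$, and $|v|\le|x|+H-1$. It follows that $|u'|\le|x|$, so $u'$ is $x$ or an ancestor of $x$. The final path therefore contains $u'$, and is penalized at depth $|v|<|u|+H-1$. ∎

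With one tree and one cut, the lemma gives a loss of $(1-\alpha)\alpha^H$ at any one prescribed horizon. The task is to serve all horizons with the same MDP.

### 4.2 Deterministic schemes

**Theorem 4.1** *For every deterministic lookahead scheme and every admissible $w$, there are an MDP in $\mathcal M$ and $c>0$ such that*

$$J^*-J^{\pi_H}\ge c\,w_H\alpha^H\quad\text{for all }H\ge1 .$$

**Proof:** In round $H$, call the paths of $\pi_H$ for the current MDP the *named* paths. In some trees $i$ we will select a node $u_i$ on the named path, and cut it unless it is already cut. We will ensure that

$$\sum_{i\text{ selected}}\eta_i\alpha^{|u_i|}\ge c'w_H\tag{7}$$

with $c'>0$ independent of $H$, and that every tree retains a path with no cut node. The theorem then follows from (6) and Lemma 4.1.

*Case $\alpha m<1$.* Use one tree for each horizon, with $\eta_H$ proportional to $w_H$. In round $H$, select the depth-one node of the named path in tree $H$.

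*Case $\alpha m>1$.* Scale $w$ so that $\sum_Hw_H^r<1$, and let $t_H=\lceil\log_\alpha w_H\rceil\ge1$. Then $\sum_Hm^{-t_H}<1$. Expand the deficit in base $m$ as $\sum_td_tm^{-t}$. Add $d_t$ terms equal to $t$ to the sequence $(t_H)$, for every $t$, and sort it. This can only decrease its $H$th term. We obtain a nondecreasing sequence with

$$\sum_Hm^{-t_H}=1,\qquad\alpha^{t_H}\ge\alpha w_H.$$

Use one tree, and in round $H$ select the node of depth $t_H$ on the named path. A uniformly random path meets the cuts of the first $N$ rounds with probability at most $\sum_{H\le N}m^{-t_H}<1$. By compactness, some path avoids all cuts.

*Case $\alpha m=1$.* We first describe how to use a tree *of type $d$*, in which cuts have depth at most $d$. Call its nodes of depth $d$ *leaves*. A leaf is *live* if neither it nor any ancestor is cut. The tree is *exhausted* when only one leaf is live.

In an unexhausted tree, the named path determines a candidate node $u$ as follows.

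- If its leaf is not live, $u$ is any cut node on the path.
- If its leaf is live, $u$ is the deepest node of the path, down to depth $d$, that has an uncut sibling. Such a node exists because another leaf is live.

The tree *offers* the amount $m^{-|u|}\in[m^{-d},1]$. Accepting the offer means selecting $u$.

Under this rule every node keeps an uncut child, and every new cut destroys exactly one live leaf. An exhausted tree has thus received $m^d-1$ cuts. There are $(m^d-1)/(m-1)$ nodes of depth less than $d$, so each of them has exactly $m-1$ cut children. The accepted offers of an exhausted tree therefore total at least

$$\sum_{t=1}^d(m-1)m^{t-1}m^{-t}\ge d/2.\tag{8}$$

Now divide the horizons into blocks $I_d=\{H:m^{2d-2}\le H<m^{2d}\}$, $d\ge1$. Let $W_d$, $M_d$, and $\delta_d$ be the sum, maximum, and minimum of $w$ on $I_d$. Reserve for this block

$$n_d=\left\lceil\frac{m^dM_d+4W_d/d}{\delta_d}\right\rceil$$

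trees of type $d$, each of weight $\delta_d/Z$, where $Z=\sum_dn_d\delta_d$.

To see that $Z$ is finite, let $W=\sum_Hw_H/\ln(H+1)$. Then $\sum_dW_d/d\le2W\ln m$. Monotonicity gives $w_H\le W\ln(H+1)/H$, so $m^dM_d=O(dm^{-d})$. Finally, $n_d\delta_d\le2m^dM_d+4W_d/d$.

In round $H\in I_d$, accept offers from distinct unexhausted trees of type $d$ until their sum reaches $w_H/\delta_d$. Since $w_H/\delta_d\ge1$, the accepted sum is at most $2w_H/\delta_d$. By (8), at most $4W_d/(d\delta_d)$ trees have been exhausted in earlier rounds of the block. At least $m^dM_d/\delta_d$ trees remain, each offering at least $m^{-d}$. So the required sum can always be reached, and (7) holds with $c'=1/Z$. ∎

Theorem 4.1 and Corollary 3.1 a) establish the characterization (1). They also show that any positive nonincreasing rate $w$ that can be forced on receding horizon control can be forced on every deterministic lookahead scheme.

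### 4.3 Rollout

The loss of rollout relative to its base policy obeys the same law. The example below works however ties are broken.

**Theorem 4.2** *For every admissible $w$, there are an MDP in $\mathcal M$, an optimal policy $\pi$, and $c>0$ such that every rollout policy of $\pi$ satisfies*

$$J^\pi-J^{\pi_{ro,H}}\ge c\,w_H\alpha^H\quad\text{for all }H\ge1.$$

**Proof:** The construction of (7) works for arbitrary named paths. Run it by naming, in each tree and round $H$, the lexicographically first path $\omega_H$ with no cut node. Every selected node is then newly cut. We record two properties of each tree.

(i) At the start of round $H$, the paths containing a cut node are exactly those preceding $\omega_H$. This follows by induction, since each cut removes an interval of paths containing the first uncut path. In particular the *last* path, which always takes action $m$, is never cut.

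(ii) If $u$ is selected in round $H$, every path that branches to the left before reaching $u$ contains a previously cut node of depth at most $|u|$. For $\alpha m>1$, this follows from (i) and the monotonicity of $t_H$. In the other cases every node keeps an uncut child. By (i), the first node of such a path that is off $\omega_H$ must then itself be cut.

We also need a third property.

(iii) Every path except the last contains a cut node, and each node off the last path shares a path with only finitely many cut nodes.

For $\alpha m>1$ this already holds. The cuts remove disjoint consecutive intervals of total uniform measure 1, so $\omega_H$ eventually passes every node off the last path. For $\alpha m\le1$, each tree is selected finitely often. In the round after its last selection (round 1 if there is none), we additionally cut all uncut nodes $xa$ with $x$ on the last path and $a<m$. This gives (iii). It does not affect (i) or (ii) in rounds in which the tree is selected.

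By (iii), we can choose recursively numbers $0<\beta(x)\le1/m$ such that $\beta(xa)\le\beta(x)/(2m)$ for all $a$, and

$$m\beta(x)\le\tfrac12\alpha^{|u|+k-1}$$

whenever a node $u$ cut in round $k$ shares a path with some $xa$, $a<m$. Replace the reward by

$$R'(x,a)=\tfrac12\big[R(x,a)+(m-a)\beta(x)\big]\in[0,1].$$

Call $(m-a)\beta(x)$ the *bonus*. Along any path, the bonuses from $x$ onward total at most $m\beta(x)$, and those strictly after $x$ total at most $\beta(x)/2$.

Apply the first of these bounds at the first action different from $m$. It shows that the bonuses on the path of a deterministic policy $\pi'$ in tree $i$ total at most $C_i(\pi')/2$. Hence

$$J^{\pi'}\le\frac12-\frac{1-\alpha}4\sum_i\eta_iC_i(\pi').$$

The policy $\pi\equiv m$ has average reward $1/2$ and is therefore optimal. By (7), it remains to show that $C_i(\pi_{ro,H})\ge\alpha^{|u|+H-1}$ whenever $u$ is selected in tree $i$ in round $H$.

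This is immediate if the rollout path contains $u$, and follows from (ii) if it branches to the left. Suppose it branches to the right at $x$, rejecting the action $a$ that leads toward $u$. Returns to the roots contribute equally to all actions. So rollout ranks an action $b$ by the $\alpha$-discounted sum of the first $H$ rewards along $x,xb,xbm,xbmm,\dots$.

The bonuses strictly favor $a$ over every larger action. The branch $x,xa,xam,\dots$ must therefore be penalized at some depth at most $|x|+H-1$. The path containing this branch does not precede $\omega_H$. By (i), the responsible cut was made in a round $k\ge H$, so it has depth at most $|x|$. It thus lies on the rollout path as well, and $C_i(\pi_{ro,H})\ge\alpha^{|x|+H-1}\ge\alpha^{|u|+H-1}$. ∎

## 5 Randomized Receding Horizon Control

In this section $\ell_H=\alpha^{-H}(J^*-J^{\sigma_H})$ and $\Delta=\Delta_{h^*}$. Define nested sets of surviving actions by $A_0(x)=A$ and

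$$A_n(x)=\{a\in A_{n-1}(x):V_n^*(x)-Q_n(x,a)\le\tau\alpha^n\}.$$

By (2), these sets contain every action with $\Delta(x,a)=0$, and

$$a\in A_n(x),\ n\ge1\quad\Longrightarrow\quad\Delta(x,a)\le2\tau\alpha^n.\tag{9}$$

### 5.1 Maximum entropy control

The controller favors surviving actions that leave many surviving continuations. Let $\gamma=\sqrt\alpha$ and $S_0\equiv\ln m/(1-\gamma)$. Writing $\hat P_{x,a}$ for expectation under $\hat p(\cdot|x,a)$, define

$$S_n(x)=\ln\sum_{a\in A_n(x)}e^{\gamma\hat P_{x,a}S_{n-1}},\qquad 
\sigma_n(a|x)=\mathbf 1\{a\in A_n(x)\}\,e^{\gamma\hat P_{x,a}S_{n-1}-S_n(x)}.\tag{10}$$

By induction, $0\le S_{n+1}\le S_n$. Also by induction, $S_n(x)$ and $\sigma_n(\cdot|x)$ use only rewards within $n-1$ transitions of $x$. Thus (10) is a lookahead scheme.

**Theorem 5.1** *a) On every MDP in $\mathcal M$, the scheme (10) satisfies*

$$\sum_{H\ge1}\ell_H\le64\,\tau^4\ln m .$$

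*b) For every lookahead scheme and every positive sequence $w$ with $\sum_Hw_H=1$, some MDP in $\mathcal M$ has $\ell_H\ge(1-\alpha)w_H/2$ for all $H$.*

*c) For every lookahead scheme, some MDP in $\mathcal M$ has $\sum_H\ell_H\ge(1-\alpha)\lfloor\log_2m\rfloor/2$.*

**Proof:** For a), fix $H,j\ge1$ and run $\sigma_H$ under $\hat p$. Let $\theta$ be the first time $t$ with $a_t\notin A_{H+j}(x_t)$, and put

$$f_t(x)=\hat E^{\sigma_H}\big[\gamma^{\theta-1}\mathbf 1\{\theta\le t\}\big]\quad\text{for the process started at }x_1=x.$$

We claim that

$$e^{S_{H+j+t-1}-S_H}\le1-f_t,\qquad t\ge0.\tag{11}$$

For $t=0$ this follows from monotonicity. For $t\ge1$, set $n=H+j+t-1$. Then

$$
\begin{aligned}
e^{S_n(x)-S_H(x)}
&=\sum_{a\in A_n(x)}\sigma_H(a|x)\,e^{\gamma\hat P_{x,a}(S_{n-1}-S_{H-1})}\\
&\le\sum_{a\in A_{H+j}(x)}\sigma_H(a|x)\,e^{\gamma\hat P_{x,a}(S_{n-1}-S_H)}&&\text{by monotonicity}\\
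&\le\sum_{a\in A_{H+j}(x)}\sigma_H(a|x)\big[1-\gamma+\gamma\hat P_{x,a}e^{S_{n-1}-S_H}\big]&&\text{by Jensen's inequality}\\
&\le\sum_{a\in A_{H+j}(x)}\sigma_H(a|x)\big[1-\gamma\hat P_{x,a}f_{t-1}\big]&&\text{by induction.}
\end{aligned}
$$

The last expression is $1-f_t(x)$, which proves (11). Hence $f_t\le S_H-S_{H+j+t-1}$. Writing $\nu(\cdot)$ for the mean under $\nu$, we get

$$\hat E^{\sigma_H}\mathbf 1\{a_t\notin A_{H+j}(x_t)\}\le\gamma^{1-t}\,\nu(S_H-S_{H+j+t-1}).\tag{12}$$

Next, for $a\in A_H(x)$,

$$\alpha^{-H}\Delta(x,a)\le2\sum_{j\ge1}\alpha^{j-1}\mathbf 1\{a\notin A_{H+j}(x)\}.\tag{13}$$

Indeed, if $a\in A_k(x)\setminus A_{k+1}(x)$, the right side is $2\tau\alpha^{k-H}$ and (9) applies. If $a$ is never eliminated, then $\Delta(x,a)=0$.

Combine Lemma 2.1, (12), and (13), and use $\alpha^{j-1}\le\gamma^{j-1}$. There are $n$ pairs $(j,t)$ with $j+t-1=n$, so

$$\ell_H\le2\sum_{n\ge1}n\gamma^{n-1}\nu(S_H-S_{H+n}).$$

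By telescoping, $\sum_H\nu(S_H-S_{H+n})\le nS_0$. Since $1/(1-\gamma)\le2\tau$,

$$\sum_H\ell_H\le2S_0\sum_{n\ge1}n^2\gamma^{n-1}=\frac{2(1+\gamma)\ln m}{(1-\gamma)^4}\le64\,\tau^4\ln m .$$

For b) and c) we use the forest model. Cuts in rounds $k\ge H$ penalize only nodes of depth at least $H$, so they do not affect $\sigma_H$ at a root.

For b), take $\eta_H=w_H$. In round $H$, cut all children of root $H$ except one of least probability under $\sigma_H$. Then $C_H(\sigma_H)\ge\alpha^H/2$, and (6) applies.

For c), take one tree and let $n=\lfloor\log_2m\rfloor$. In round $H\le n$, keep the $2^{n-H}$ least probable uncut children of the root and cut the others. The kept children have total probability at most $1/2$. Thus $\ell_H\ge(1-\alpha)/2$ for every $H\le n$. ∎

When $\alpha m\ge1$, the sequence $w_H=1/((H+1)\ln(H+1))$ is admissible but not summable. By Theorem 4.1, no deterministic scheme then has summable $\ell_H$ on every MDP.

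Part b) does not require monotonicity. For any positive $\epsilon_H\to0$ there is a summable $w$ with $\limsup_H w_H/\epsilon_H=\infty$. So no scheme can replace $o(\alpha^H)$ by a specific bound $O(\epsilon_H\alpha^H)$ valid at all horizons on every MDP.

### 5.2 Randomization based on Q-values

One may ask whether the recursion (10) can be replaced by a rule that looks only at the Q-values of the current state. Call a scheme *Q-based* if $\sigma_H(\cdot|x)$ depends on the rewards only through $Q_1(x,\cdot),\dots,Q_H(x,\cdot)$. This includes Boltzmann and $\epsilon$-greedy selection with any schedule in $H$. Put $\lambda=1+\frac12+\dots+\frac1m$.

**Theorem 5.2** *There is a Q-based scheme with $\sum_H\ell_H<\infty$ on every MDP in $\mathcal M$ if and only if $\alpha\lambda<1$.*

**Proof:** Suppose $\alpha\lambda<1$, and let $\sigma_H(\cdot|x)$ be uniform on $A_H(x)$. Rank the actions at $x$ so that each $A_H(x)$ is an initial segment. The action of rank $j$ always has probability at most $1/j$. Hence $\sigma_H\le\lambda\bar\sigma$ for one policy $\bar\sigma$ and all $H$. By Lemma 2.1 and (9),

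$$\sum_H\ell_H\le\sum_{t\ge1}\alpha^{t-1}\lambda^t\,\hat E^{\bar\sigma}\sum_H\alpha^{-H}\Delta(x_t,a_t)\mathbf 1\{\Delta(x_t,a_t)\le2\tau\alpha^H\}\le\frac{2\tau^2\lambda}{1-\alpha\lambda}.$$

Now let $\alpha\lambda\ge1$, and suppose that a Q-based scheme has summable $\ell_H$ on every MDP. We use forests in which every node keeps an uncut child. Let $D(y)$ be the set of numbers $|u|+k-1$, where $u$ is $y$ or an ancestor of $y$ and is cut in round $k$. Induction on $n$, with the maximum attained at an uncut child, gives

$$Q_n(x,a)=n-\sum_{j=0}^{n-1}\alpha^j\,\mathbf 1\{|x|+j\in D(xa)\}.\tag{14}$$

So $\sigma_H[x]$ is unaffected by cuts strictly below $x$ or in other trees. Moreover, in any fixed such MDP the loss tends to zero. By (6), $\sigma_H[u]\to0$ for every cut node $u$.

Fix a tree and a depth $d\ge1$. We cut nodes of depth at most $d$, one at a time, in increasing rounds that are multiples of $d$. Write $H_u$ for the round in which $u$ is cut. By (14), neither this cut nor any later one changes $\sigma_{H_u}[u]$. Put

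$$\kappa=1-\frac1{2d},\qquad G_0=0,\qquad G_s=\kappa\alpha(\lambda G_{s-1}+\lambda-1).$$

*Claim.* Let $|x|=d-s$, with no cuts yet strictly below $x$. Suppose $\sigma_H[x]\ge\rho>0$ for all $H$ in an infinite set $I$ of multiples of $d$. Then finitely many cuts can be made strictly below $x$, in rounds from $I$, such that every node keeps an uncut child and

$$\sum_{u\text{ newly cut}}\alpha^{|u|-|x|}\sigma_{H_u}[u]\ge\rho G_s .$$

The case $s=0$ is empty. For $s\ge1$, proceed in stages $k=m,m-1,\dots,1$, where $k$ is the number of uncut children of $x$. The probabilities of the cut children tend to zero. So some uncut child $y$ has $\sigma_H[y]\ge\kappa\rho/k$ on an infinite subset of $I$. Apply the claim for $s-1$ at $y$ with this subset. Then, if $k\ge2$, cut $y$ in a later round from the same subset. Stage $k$ contributes at least

$$\frac{\kappa\rho\alpha}{k}\big(G_{s-1}+\mathbf 1\{k\ge2\}\big).$$

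Summing over $k$ proves the claim.

Since $\alpha\lambda\ge1$, $\lambda-1\ge1/2$, and $\kappa^d\ge1/2$, we have $G_d\ge\alpha d/4$. Take $\eta_i=2^{-i}$, and apply the claim successively at root $i=1,2,\dots$ with $d=2^i$ and $\rho=1$. By (6), each tree contributes at least $(1-\alpha)\eta_iG_d/\alpha\ge(1-\alpha)/4$ to $\sum_H\ell_H$. The sum diverges in the final MDP, a contradiction. ∎

## 6 Concluding Remarks

Under Assumption 2.1, summability of the losses on the scale $\alpha^H$ is the best guarantee available to a stationary lookahead controller on a fixed MDP. Deterministic control achieves it exactly when $\alpha m<1$. Randomization on the current Q-values achieves it exactly when $\alpha(1+\frac12+\dots+\frac1m)<1$. The controller (10) always achieves it.

An infinite state space is necessary for examples that work at every horizon. In a finite MDP the positive gaps $\Delta(x,a)$ are bounded away from zero, so (2) makes receding horizon control optimal for all large $H$. Our lower bounds concern stationary controllers and do not cover controllers that remember rewards seen earlier. We have not determined the best dependence on $1-\alpha$ in Theorem 5.1, or the simulation cost of implementing (10).
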